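\documentclass[11pt]{article}
\usepackage{amsthm,amsfonts,amsmath,amssymb,times,xspace}
\usepackage[margin=1in]{geometry}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\def\eps{\varepsilon}
\def\opt{\textsc{OPT}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\setcover}{{\sc Set Cover}\xspace}
\newcommand{\submodsc}{{\sc Submodular Set Cover}\xspace}
\newcommand{\csc}{{\sc Circuit-SC}\xspace}

\title{On Approximating Submodular Set Cover for Concave Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  In \submodsc we are given a monotone submodular function $f$ on a
  weighted ground set and a number $k$, and we seek a minimum weight
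  set $S$ with $f(S)\ge k$. The guarantee of the greedy algorithm
  depends on the numerical values of $f$ and can be arbitrarily weak
  when $f$ is real valued. The usual remedy is to violate the
  constraint slightly. For weighted coverage functions this is
  unnecessary: Chekuri, Quanrud and Zhang \cite{CQZ} obtained an
  $O(\beta+\log r)$-approximation for $r$-sparse systems of such
  constraints, where $\beta$ is the LP-based ratio for the underlying
  \setcover instances. They asked which other classes admit
  uni-criteria approximations.

  We answer this question for functions computed by circuits of
  non-negative sums and concave functions, also known as deep
  submodular functions. For depth $D$ and $s$ gates we give a
  randomized $O(D\log s)$-approximation that meets every constraint
  exactly, whatever the coefficients and the concave functions are. We
  prove a matching $\Omega(D\log s)$ hardness for every fixed
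  $D\ge4$. More generally, the inputs of the circuits can be any
  submodular functions that can be rounded within a factor $\beta$, and
  the ratio for $r$-sparse systems is $O(\beta+D\log(2rs))$. We show
  that $\beta$ is logarithmic for real-valued gross substitutes
  functions and for log-determinant functions.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Let $N$ be a ground set of $m$ items with weights $w_i\ge0$, let
$f_1,\dots,f_h:2^N\to\R_+$ be monotone submodular functions, and let
$k_1,\dots,k_h$ be requirements. We consider the problem
\begin{equation}
  \label{eq:problem}
  \min_{S\subseteq N} w(S)\quad\text{s.t.}\quad f_t(S)\ge k_t,\quad 1\le t\le h.
\end{equation}
An item $i$ is \emph{active} in constraint $t$ if
$f_t(\{i\})>f_t(\emptyset)$. The instance is \emph{$r$-sparse} if
every item is active in at most $r$ constraints. The case $h=1$ is
\submodsc. Wolsey \cite{Wol82} showed that the greedy algorithm has
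ratio $1+\ln\Delta$, where $\Delta$ is the quotient of the largest and
the smallest positive marginal values of $\min\{f_1,k_1\}$. This is
satisfactory when the values are small integers. In general $\Delta$
cannot be bounded in terms of $m$, because a set may fall short of the
requirement by an arbitrarily small amount. Much of the work on
general functions therefore gives \emph{bicriteria} guarantees, which
meet only a fraction of each requirement \cite{CQZ,CIQVZ,BCK,CCC}.

\paragraph{Covering integer programs and partial covering:}
In two well-known cases the dependence on the numbers can be removed
without violating the constraints. If the $f_t$ are linear then
\eqref{eq:problem} is a covering integer program, and knapsack-cover
inequalities \cite{CFLP} lead to an $O(\log r)$-approximation
\cite{KY,CQ19}. In the second case the items are the sets of a set
system and the $f_t$ are weighted coverage functions. Suppose that the
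natural LP for \setcover can be rounded within a factor $\beta$ on this
system and on all systems obtained by deleting sets and elements.
Inamdar and Varadarajan gave an $O(\beta)$-approximation for Partial
Set Cover \cite{IV1} and, extending \cite{BGKR}, an
$O(\beta+\log h)$-approximation for $h$ partial covering constraints
\cite{IV2}. Chekuri, Quanrud and Zhang \cite{CQZ} obtained
$O(\beta+\log r)$ for arbitrary coefficients; see also \cite{CIQVZ}.
Bajpai, Chekuri and Kulkarni \cite{BCK} obtained
$(1+\eps)\frac{e}{e-1}(\beta+1)$ when $h$ is fixed.

\paragraph{Concave circuits:}
A \emph{concave circuit} is a directed acyclic graph whose nodes
compute set functions. Each \emph{leaf} $u$ carries a non-negative
monotone submodular function $f_u$. Each remaining node $v$ is a
\emph{gate} and computes
\[
  y_v=\sum_{u\text{ child of }v}c_{vu}f_u,\qquad f_v=\phi_v(y_v),
\]
where $c_{vu}\ge0$ and $\phi_v:\R_+\to\R_+$ is concave and
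non-decreasing. All these functions are monotone and submodular. A leaf
has depth $0$, and the depth of a gate is one more than the largest
depth of a child. Fan-in and fan-out are unrestricted. We write \csc for
problem \eqref{eq:problem} when each $f_t$ is computed by the output
gate of a given circuit with at most $s$ gates and depth at most
$D\le s$. Leaves do not count towards $s$.

When the leaves are the indicators of the events $i\in S$, these
circuits compute the \emph{deep submodular functions} of Dolhansky,
Bilmes and Bai \cite{DB16,BB17}. Depth two already includes facility
location functions, probabilistic coverage, and all sums of concave
functions of linear functions. Greater depth allows nested quotas and
hierarchies of features. The setting of \cite{CQZ} is the case
$D=s=1$, with one leaf for each element of the set system.

\subsection{Motivation and contributions}
The concluding remarks of \cite{CQZ} ask for further classes of
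submodular functions with uni-criteria approximations. They mention
sums of matroid rank functions and a problem on splitting point sets,
and they also suggest trying to avoid the Ellipsoid method.

The results on partial covering say that one sum followed by one
truncation makes \setcover only slightly harder. Their proofs use the
structure of coverage functions, and they scale up a fractional
solution by a constant. Even if this could be repeated for each layer
of a circuit, the loss would be exponential in $D$. We show that the
phenomenon holds for all submodular functions and that the losses of
different layers only add up.

\begin{itemize}
\item For \csc with $\beta$-roundable leaves
  (Definition~\ref{def:roundable}) we obtain a randomized
  $O(\beta+D\log(2rs))$-approximation (Theorem~\ref{thm:main}). For a
  single deep submodular function this is $O(D\log 2s)$. The ratio does
  not depend on the coefficients, the concave functions, the
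  requirements, or the number of items. The case $D=s=1$ recovers the
  $O(\beta+\log r)$ bound of \cite{CQZ}. The Ellipsoid method is not
  needed.
\item Gross substitutes functions, which include matroid rank
  functions, and log-determinant functions are roundable with $\beta$
  logarithmic in the dimensions of the instance
  (Section~\ref{sec:leaves}). For example, given positive semidefinite
  $d\times d$ matrices $A_1,\dots,A_m$, the cheapest $S$ with
  $\ln\det(I+\sum_{i\in S}A_i)\ge k$ can be approximated within
  $O(\log(md))$, however badly conditioned the matrices are.
\item For each fixed $D\ge4$ it is NP-hard to approximate \csc within
  $cD\ln s$, where $c>0$ is an absolute constant. This holds for a single
  deep submodular function (Theorem~\ref{thm:hard}).
\item In fixed dimension, halving $n$ point sets by the fewest
  hyperplanes admits a uni-criteria $O(\log n)$-approximation
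  (Section~\ref{sec:halving}).
\end{itemize}

To our knowledge, the only previous ratio independent of the numbers
was the trivial factor $m$, even for general circuits of depth two or
for one log-determinant constraint.

As in \cite{CFLP,BGKR,IV2,CQZ}, we try to round a fractional point and
produce a violated inequality if the attempt fails. We handle sparsity
by alteration, as in \cite{CQ19,CQZ}. The new ingredient is the way the
inequality is found. We draw a pool of random roundings, and at each
gate we examine the two worst ones. If their union is noticeably better
than both, submodularity yields an inequality directly. If it is not,
then one rounding gains very little from the other. The inequalities
of the children can then be averaged with a loss of only $O(1/D)$.

\section{Background}
\label{sec:prelim}
We write $f_W(i)=f(W\cup\{i\})-f(W)$, and
$\alpha(S)=\sum_{i\in S}\alpha_i$ for $\alpha\in\R^N$. Leaves and
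concave functions are given by value oracles. Running times count oracle
calls, biased coin flips, and exact operations on real numbers. We assume
that $N$ itself is feasible.

\paragraph{Certificates:}
Fix $x\in[0,1]^N$. The \emph{mass} of a vector $\alpha\in\R_+^N$ is
$\alpha\cdot x$. We call $\alpha$ a \emph{certificate for $(f,b)$} if
\[
  f(S)>b\ \Longrightarrow\ \alpha(S)\ge1\qquad\text{for all }S\subseteq N .
\]
To interpret this, suppose that $x$ is the vector of marginals of a
random set $S$. A certificate of mass $\mu$ then proves that
$\Pr[f(S)>b]\le\mu$. The basic certificates come from Wolsey's
inequalities \cite{Wol82}, which are the knapsack-cover inequalities
when $f$ is linear. For $b>f(W)$ let
\[
  \kappa(f,W,b)_i=\min\Big\{1,\frac{f_W(i)}{b-f(W)}\Big\},
\]
and let $\chi(f,W)$ be the indicator vector of $\{i: f_W(i)>0\}$.

\begin{lemma}
  \label{lem:wolsey}
  Let $f$ be monotone submodular. If $f(S\cup W)\ge b>f(W)$, then
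  $\kappa=\kappa(f,W,b)$ satisfies $\kappa(S)\ge1$. Moreover,
  $\chi(f,W)$ is a certificate for $(f,f(W))$.
\end{lemma}
\begin{proof}
  Both claims follow from
  $f(S)\le f(S\cup W)\le f(W)+\sum_{i\in S}f_W(i)$.
\end{proof}

\paragraph{Roundable families:}
The next definition takes the place of the assumption on the \setcover
LP. It asks for a cheap set that does as well, on each function
separately, as $x$ can claim to do.

\begin{definition}
  \label{def:roundable}
  A finite family $\cG$ of monotone functions on $2^N$ is
  \emph{$\beta$-roundable} if there is an algorithm that, given
  $x\in[0,1]^N$, finds in expected polynomial time a set $Y$ with
  $w(Y)\le\beta\, w\cdot x$ and, for every $g\in\cG$, a certificate for
  $(g,g(Y))$ of mass at most $1/4$.
\end{definition}

A certificate for $(g,g(Y))$ remains one when $Y$ grows. Hence the
union of a $\beta_1$-roundable family and a $\beta_2$-roundable family is
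$(\beta_1+\beta_2)$-roundable. In the following lemma the items index the
sets $S_1,\dots,S_m$ of a set system on $\cU$, and $n_e(S)$ is the
number of $i\in S$ with $e\in S_i$.

\begin{lemma}
  \label{lem:examples}
  \begin{enumerate}
  \item[(i)] The indicators of the events $i\in S$ are $4$-roundable.
  \item[(ii)] If the natural LP for \setcover can be rounded within
    $\beta$ on all subsystems, then the functions $\min\{1,n_e\}$,
    $e\in\cU$, are $4\beta$-roundable.
  \item[(iii)] If the same holds for multi-cover with arbitrary demands,
    each set being usable once, then the functions $\phi_e(n_e)$ are
    $4\beta$-roundable for any non-decreasing $\phi_e$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  For (ii), round $\min\{1,4x\}$ to cover all elements $e$ with
  $\sum_{i:e\in S_i}x_i\ge1/4$. A covered element has the certificate
  $0$. An uncovered element has the indicator vector of the sets that
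  contain it. Part (i) is the case of singleton sets.

  For (iii), take all of $H=\{i:x_i\ge1/4\}$. Let
  $d_e=\lfloor4\sum_{i\notin H:e\in S_i}x_i\rfloor$, and round $4x$
  outside $H$ to meet the demands $d_e$. A set $S$ that beats the
  result on $e$ has at least $d_e+1$ sets outside $H$ that contain $e$.
  Putting $1/(d_e+1)$ on every such set gives a certificate of mass at
  most $1/4$.
\end{proof}

For instance, (ii) and (iii) hold with $\beta=O(1)$ for weighted disks
in the plane \cite{BP16}.

\subsection{Randomized rounding}
A \emph{draw} returns item $i$ with probability $x_i/m$, and nothing
with the remaining probability. A \emph{round} consists of $m$
independent draws, so the items it returns have expected weight at most
$w\cdot x$. We identify a sequence of draws with the set of items
returned. It is known that such sampling reduces the residual
requirement geometrically as long as $x$ satisfies Wolsey's inequalities;
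see \cite{GL20}. We use this in contrapositive form: when sampling stalls,
it exhibits a certificate of small mass.

\begin{lemma}
  \label{lem:decay}
  Fix a monotone submodular $f$, a set $A$, and $\mu\in(0,1]$. Let $R$
  consist of $\ell$ rounds.
  \begin{enumerate}
  \item[(i)] Fix $b>f(A)$ and $\delta>0$. Consider the event that
    $f(A\cup R)\le b-\delta$ and that $\kappa(f,A\cup R',b)$ has mass more
    than $\mu$ for every prefix $R'$ of $R$. Its probability is at most
    $\frac{b-f(A)}{\delta}e^{-\mu\ell}$.
  \item[(ii)] The probability that $f(A\cup R)=f(A)$ and $\chi(f,A)$ has
    mass more than $\mu$ is at most $e^{-\mu\ell}$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  For (i), let $W_t$ be $A$ together with the first $t$ draws. Let
  $Z_t=\max\{0,b-f(W_t)\}$ if for all $t'<t$ we have $f(W_{t'})<b$ and
  $\kappa(f,W_{t'},b)\cdot x>\mu$. Let $Z_t=0$ otherwise. Condition on
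  the first $t$ draws. Either $Z_{t+1}=0$ is forced, or
  $\kappa=\kappa(f,W_t,b)$ has mass more than $\mu$ and drawing $i$
  gives $Z_{t+1}=(1-\kappa_i)Z_t$. Thus
  $\E[Z_{t+1}]\le(1-\mu/m)\E[Z_t]$. The event implies
  $Z_{m\ell}\ge\delta$, and Markov's inequality gives the bound.

  In (ii) all $m\ell$ draws must avoid the support of $\chi(f,A)$. This
  has probability at most $(1-\mu/m)^{m\ell}$.
\end{proof}

\section{Approximating \csc}
\label{sec:main}

\begin{theorem}
  \label{thm:main}
  Consider an $r$-sparse instance of \csc in which each circuit has at
  most $s$ gates and depth at most $D$, and the leaves of all the circuits
  form a $\beta$-roundable family. There is a randomized
  polynomial-time algorithm that outputs a feasible solution which, with
  high probability, has weight $O(\beta+D\log(2rs))\,\opt$.
\end{theorem}

We first fix a point $x\in[0,1]^N$ and show how to either round it or
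separate it from the feasible solutions. A \emph{cut} is a vector
$\alpha\in[0,1]^N$ of mass at most $1/2$ such that $\alpha(S)\ge1$ for
every feasible $S$.

Apply Definition~\ref{def:roundable} to get a set $Y$ and a certificate
$\alpha_u$ for each leaf $u$. Set
\[
  Q=16rs,\qquad
  \ell=\big\lceil 8\ln\big(4sQ^3(16D+6)\big)\big\rceil=O(\log(2rs)).
\]
A \emph{sample} is generated in stages $0,1,\dots,D$. Stage $0$ has
$3D\ell$ rounds and each later stage has $\ell$ rounds, so there are
$4D\ell$ rounds in all. We let $R_j$ be the union of $Y$ with stages
$0,\dots,j$. The sample \emph{satisfies} a constraint if $R_D$ does.

\paragraph{The elimination procedure:}
The procedure works on the circuit of one constraint.
\begin{enumerate}
\item Generate $Q$ independent samples. All are initially \emph{live}.
\item Process the gates in order of depth. For a gate $v$ of depth $j$:
  \begin{enumerate}
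  \item Sort the live samples by $y_v(R_j)$, and let $b_v$ be the third
    smallest value.
  \item Discard the first two samples in this order.
  \item Use the two discarded samples to construct a certificate
    $\alpha_v$ for $(y_v,b_v)$ of mass at most
    $p_j=\frac14+\frac{j}{4D}$.
  \end{enumerate}
\end{enumerate}
At most $2s$ samples are discarded, so there are always three live ones.
Step 2(c) is described in the proof of the following lemma, which is the
heart of the argument.

\begin{lemma}
  \label{lem:gate}
  Step 2(c) can be implemented in polynomial time so that, with
  probability at least $3/4$, it succeeds at every gate.
\end{lemma}
\begin{proof}
  Let $v$ have depth $j$, and suppose that the step has succeeded at all
  earlier gates. Write $y=y_v$, $b=b_v$ and $c_u=c_{vu}$. Call the
  discarded samples $1$ and $2$, and let $T_1,T_2$ be their sets
  $R_{j-1}$, numbered so that $y(T_1)\le y(T_2)$. Both samples still have
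  $y$-value at most $b$ after stage $j$.

  We claim that for every child $u$ of $v$ and every $S$,
  \begin{equation}
    \label{eq:child}
    f_u(S)>f_u(T_1)\ \Longrightarrow\ \alpha_u(S)\ge1 .
  \end{equation}
  For a leaf this holds because $Y\subseteq T_1$. If $u$ is a gate, then
  it has depth at most $j-1$ and sample $1$ survived it, so
  $y_u(T_1)\ge b_u$. Since $\phi_u$ is non-decreasing,
  $f_u(S)>f_u(T_1)$ implies $y_u(S)>y_u(T_1)\ge b_u$. This proves the
  claim. Each $\alpha_u$ has mass at most $p_{j-1}\le1/2$.

  Define
  \[
    \rho=b-y(T_1)\ge0,\qquad \sigma=y(T_1\cup T_2)-b .
  \]
  Thus $\rho$ is the larger shortfall of the two sets and $\sigma$ is the
  surplus of their union. We consider three cases.

  \medskip\noindent\emph{Case 1: $\sigma>\rho/(4D)$.}
  For $a=1,2$ we search for a set $W_a$, consisting of $T_a$ and a prefix
  of stage $j$ of sample $a$, such that
  $\kappa^a=\kappa(y,W_a,b+\sigma/2)$ has mass at most $1/8$. We then
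  let $\alpha_v=\kappa^1+\kappa^2$, which has mass at most $1/4$.

  Suppose that $y(S)>b$. By submodularity and monotonicity,
  \[
    y(S\cup W_1)+y(S\cup W_2)\ \ge\ y(T_1\cup T_2)+y(S)\ >\ 2b+\sigma .
  \]
  Hence $y(S\cup W_a)>b+\sigma/2$ for some $a$, and
  Lemma~\ref{lem:wolsey} gives $\kappa^a(S)\ge1$.

  \medskip\noindent\emph{Case 2: $\sigma\le\rho/(4D)$ and $\rho>0$.}
  We search for a set $W$, consisting of $T_1$ and a prefix of stage $0$
  of sample $2$, such that $\kappa=\kappa(y,W,b+2\rho)$ has mass at most
  $1/(24D)$. We then let
  \[
    \theta_u=\frac{c_u\,(f_u(W)-f_u(T_1))}{\rho},\qquad
    \alpha_v=3\kappa+\sum_u\theta_u\alpha_u .
  \]
  Since $T_1\subseteq W\subseteq T_1\cup T_2$, we have $\theta_u\ge0$ and
  $\sum_u\theta_u\le(\rho+\sigma)/\rho\le1+\frac1{4D}$. The mass of
  $\alpha_v$ is therefore at most
  $\frac1{8D}+(1+\frac1{4D})p_{j-1}\le p_j$.

  To see that $\alpha_v$ is a certificate, observe that for each child $u$
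  and each $S$,
  \[
    f_u(S)-f_u(T_1)\ \le\ \alpha_u(S)\big(f_u(W)-f_u(T_1)\big)
    +\big(f_u(S\cup W)-f_u(W)\big).
  \]
  Indeed, the right side is always non-negative. If the left side is
  positive, then \eqref{eq:child} shows that the right side is at least
  $f_u(S\cup W)-f_u(T_1)$. Now let $y(S)>b$. We multiply by $c_u/\rho$,
  sum over $u$, and use the submodularity of $y$ to get
  \[
    1\ <\ \frac{y(S)-y(T_1)}{\rho}\ \le\
    \sum_u\theta_u\alpha_u(S)+\sum_{i\in S}\frac{y_W(i)}{\rho}.
  \]
  The right side remains at least $1$ if each term $y_W(i)/\rho$ is
  truncated at $1$. Since $b+2\rho-y(W)\le3\rho$, the truncated term is at
  most $3\kappa_i$. Hence $\alpha_v(S)\ge1$.

  \medskip\noindent\emph{Case 3: $\rho=0$ and $\sigma\le0$.}
  Here $y(T_1\cup T_2)=y(T_1)=b$. We let $\alpha_v=\chi(y,T_1)$, which is
  a certificate by Lemma~\ref{lem:wolsey}. The step succeeds if its mass is
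  at most $1/(24D)$.

  \medskip\noindent\emph{Probability of failure.}
  The samples used at a gate are chosen adaptively, so we take a union
  bound over all choices. Fix a gate of depth $j$ and an ordered triple of
  distinct samples, called $1,2,3$. Let $b$ be the value $y(R_j)$ of
  sample $3$. Define $T_1,T_2,\rho,\sigma$ from this triple, whether or
  not the procedure selects it. We bound the probability that
  $y(T_1)\le y(T_2)$, that samples $1$ and $2$ have value at most $b$ after
  stage $j$, and that the construction fails.

  In Case 1, the quantities $b,\sigma,T_1,T_2$ are independent of stage $j$
  of samples $1$ and $2$. Condition on them and apply
  Lemma~\ref{lem:decay}(i) with $A=T_a$, target $b+\sigma/2$,
  $\delta=\sigma/2$ and $\mu=1/8$. We have
  $(b+\sigma/2-y(T_a))/\delta\le1+2\rho/\sigma\le8D+1$. So each of the two
  searches fails with probability at most $(8D+1)e^{-\ell/8}$.

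  For Cases 2 and 3 we condition only on samples $1$ and $3$. They
  determine $T_1$, $b$ and $\rho$, and they are independent of the $3D\ell$
  rounds in stage $0$ of sample $2$. In Case 2 we have
  $y(T_1\cup T_2)\le b+\rho$. A failure therefore implies the event of
  Lemma~\ref{lem:decay}(i) with $A=T_1$, target $b+2\rho$, $\delta=\rho$
  and $\mu=1/(24D)$, which has probability at most $3e^{-\ell/8}$. A failure
  in Case 3 implies the event of Lemma~\ref{lem:decay}(ii), which has
  probability at most $e^{-\ell/8}$.

  Summing over gates and triples, the probability of any failure is at
  most $sQ^3(16D+6)e^{-\ell/8}\le1/4$.
\end{proof}

\begin{remark}
  Case 2 needs $\Omega(D\ell)$ rounds to keep the loss at $O(1/D)$. Taking
  these rounds from a second sample lets every layer use the same long
  stage $0$. This is why the total is $O(D\ell)$ rounds and not
  $O(D^2\ell)$.
\end{remark}

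\begin{lemma}
  \label{lem:cut}
  Suppose that a sample violates constraint $t$ with probability more than
  $1/(2r)$. Then one run of the elimination procedure on this constraint
  yields a cut with probability at least $1/2$.
\end{lemma}
\begin{proof}
  The number of violating samples in the pool is binomial with mean
  $\lambda>8s$. By Chebyshev's inequality it is at most $2s$ with
  probability at most $16/(9\lambda)<1/4$. So, with probability at least
  $1/2$, the procedure succeeds and some violating sample is live at the
  end. Let $R_D$ be its set and let $v$ be the output gate. Every feasible
  $S$ has $f_v(S)\ge k_t>f_v(R_D)$, and hence $y_v(S)>y_v(R_D)\ge b_v$.
  Thus $\alpha_v(S)\ge1$. The mass of $\alpha_v$ is at most $1/2$, and
  truncating its entries at $1$ gives a cut.
\end{proof}

We report a cut only in the situation described in this proof, so a
reported cut is always valid.

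\paragraph{The algorithm:}
We may assume $\opt>0$, since we can test whether the items of weight zero
are feasible. We guess $B$ with $\opt\le B\le2\,\opt$ from among the numbers
$2^jw_i$ with $0\le j\le\lceil\log_2m\rceil$. Let
$\mathcal P=\{x\in[0,1]^N:w\cdot x\le B\}$. Our cuts are violated by a
constant margin, so the classical relaxation method \cite{Agm54} can replace
the Ellipsoid method. We start from $x=0$.
\begin{enumerate}
\item Compute $Y$ and the leaf certificates for $x$. Run the elimination
  procedure $\Theta(\log(2mh))$ times on each constraint.
\item If a cut $\alpha$ is found, replace $x$ by the Euclidean projection
  of $x+\alpha/(2m)$ onto $\mathcal P$ and return to Step 1.
\item Otherwise generate a new sample and take its set $R_D$.
\item For each constraint that $R_D$ violates, generate new samples until
  one satisfies it. Add the items of that sample that are active in the
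  constraint.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  Let $x^*\in\mathcal P$ be the indicator vector of an optimum solution. A
  cut satisfies $\alpha\cdot(x^*-x)\ge1/2$ and $\|\alpha\|^2\le m$, so
  \[
    \Big\|x+\frac{\alpha}{2m}-x^*\Big\|^2\le\|x-x^*\|^2-\frac1{2m}+\frac1{4m}.
  \]
  Projection does not increase the distance to $x^*$, and the squared
  distance is initially at most $m$. Hence at most $4m^2$ cuts are found.

  By Lemma~\ref{lem:cut} and a union bound over iterations and constraints,
  the following holds with probability at least $3/4$ when we reach Step 3:
  each constraint is violated by a sample with probability at most
  $1/(2r)$. Assume that it holds.

  Let $I_t$ be the set of items active in constraint $t$. Submodularity
  gives $f_t(S)=f_t(S\cap I_t)$ for all $S$, so the output is feasible. The
  expected weight of $R_D\setminus Y$ is at most $4D\ell B$. Each new
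  sample in Step 4 succeeds with probability at least $1/2$. Given that
  constraint $t$ needs repair, the expected weight added for it outside $Y$
  is therefore at most $8D\ell\sum_{i\in I_t}w_ix_i$. By sparsity, the
  expected weight of the output is at most
  \begin{equation}
    \label{eq:cost}
    w(Y)+4D\ell B+\frac{8D\ell}{2r}\sum_t\sum_{i\in I_t}w_ix_i
    \ \le\ w(Y)+8D\ell B\ \le\ (\beta+8D\ell)B .
  \end{equation}
  We abort a run that exceeds a suitable polynomial time bound. By Markov's
  inequality, a run with the correct $B$ finishes with weight
  $O(\beta+D\ell)B$ with constant probability. We repeat the algorithm for
  every guess and return the cheapest feasible set found, or $N$ if there
  is none.
\end{proof}

With Lemma~\ref{lem:examples}(i), the theorem gives an
$O(D\log(2rs))$-approximation for deep submodular functions. With
Lemma~\ref{lem:examples}(iii) and \cite{BP16}, it gives a constant factor
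for choosing weighted disks subject to $\sum_e\phi_e(n_e(S))\ge k$, for
arbitrary concave non-decreasing functions $\phi_e$.

\subsection{An application to halving point sets}
\label{sec:halving}
Let $P_1,\dots,P_n\subset\R^d$ be finite sets with at least two points each,
where $d$ is fixed. We want the fewest hyperplanes, avoiding the points, such
that no cell of their arrangement contains more than half of any $P_j$.
Har-Peled and Jones \cite{HJ18} obtained a ratio logarithmic in $n$ and the
total number of points. A bicriteria $O(\log n)$-approximation is given in
\cite{CQZ}, and Har-Peled and Zheng \cite{HZ23} find $O(\opt^{3/2})$ lines in
the plane. The following argument needs only depth one, so the algorithm of
\cite{CQZ} for coverage functions could also be used in it. The additional
idea is to reduce the number of constraints by weak nets.

\begin{corollary}
  For fixed $d$ the problem has a randomized $O(\log 2n)$-approximation that
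  halves every set exactly.
\end{corollary}
\begin{proof}
  For each $j$ one can compute in polynomial time a set $Z_j$ of $O_d(1)$
  points that meets every convex set containing more than half of $P_j$
  \cite{ABFK,MW04}. Let $N$ contain one hyperplane for each of the
  polynomially many ways to split the input points, perturbed so that it
  avoids every $Z_j$. Cells are convex. Hence $S\subseteq N$ is feasible if
  and only if, for all $j$ and $z\in Z_j$, at least $|P_j|/2$ of the segments
  $zp$ with $p\in P_j$ are crossed by $S$. These are $O(n)$ constraints with
  one gate each, whose leaves indicate the crossing of a segment.

  Two parallel hyperplanes suffice for each $P_j$, so $B\le2\,\opt\le4n$. The
  hyperplanes that cross a segment form the symmetric difference of two
  halfspaces in the space of coefficients, so these ranges have bounded
  VC-dimension. For $x\in\mathcal P$, the $\eps$-net theorem \cite{HW87} gives
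  $O(B\log 2B)$ hyperplanes that cross every segment whose fractional coverage
  is at least $1/4$. We use them as $Y$, with the certificates of
  Lemma~\ref{lem:examples}(ii). The claim follows from \eqref{eq:cost}.
\end{proof}

\section{Gross substitutes and log-determinants}
\label{sec:leaves}
We now give a sufficient condition for real-valued functions to be roundable.
Informally, it must be possible to test whether a set is close to the maximum,
up to a large factor in the error, by a submodular function of bounded range.

\begin{definition}
  \label{def:proxy}
  Let $\Gamma\ge1$. A monotone submodular $f$ \emph{has $\Gamma$-proxies} if,
  given $U\subseteq N$ and $\eta>0$, one can evaluate in polynomial time a
  monotone submodular $p:2^U\to\R$ with $p(\emptyset)\ge-\Gamma$ such that, for
  all $S\subseteq U$,
  \[
    f(U)-f(S)\le\eta\ \Longrightarrow\ p(S)\ge1,\qquad\quad
    p(S)>0\ \Longrightarrow\ f(U)-f(S)\le\Gamma\eta .
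  \]
\end{definition}

\begin{theorem}
  \label{thm:proxy}
  A family of $n$ functions with $\Gamma$-proxies is
  $O(\log(2mn\Gamma))$-roundable.
\end{theorem}
\begin{proof}
  We generate $4n$ independent samples. Each has two stages of $\ell'$ rounds.
  Let $T$ denote the first stage and $R$ the union of both. We process the
  functions one at a time. For a function $f$, let $b$ be the third smallest
  value of $f(R)$ among the live samples, attained by sample $3$. Discard the
  two samples that precede it, and number them so that $f(T_1)\le f(T_2)$. We
  construct a certificate for $(f,b)$ of mass at most $1/4$. Let
  $\rho=b-f(T_2)\ge0$.

  If $\rho=0$, we use $\chi(f,T_2)$, provided that its mass is at most $1/8$.

  If $\rho>0$, let $\delta=\rho/(2m\Gamma)$. We search for the first set $W$,
  consisting of $T_2$ and a prefix of the second stage of sample $2$, such that
  $\kappa=\kappa(f,W,b+\delta)$ has mass at most $1/8$. Note that $f(W)\le b$.
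  If $f(W)\le b-\delta$, then $\kappa(f,W,b)\le2\kappa$, and $\kappa(f,W,b)$ is
  the desired certificate.

  Suppose then that $f(W)>b-\delta$. Let $J=\{i:\kappa_i=1\}$,
  $U=N\setminus J$ and $\eta=f(U)-b$. We have $x(J)\le1/8$, and
  $f_W(i)<2\delta$ for all $i\in U$. Therefore $\eta\le2m\delta=\rho/\Gamma$. If
  $\eta\le0$, the indicator vector $\mathbf 1_J$ is a certificate. Otherwise,
  let $p$ be the proxy for $(U,\eta)$, extended to $2^N$ by $p(S)=p(S\cap U)$.
  Since
  \[
    f(U)-f(T_1\cap U)\ \ge\ b+\eta-f(T_2)\ =\ \eta+\rho\ >\ \Gamma\eta,
  \]
  we have $p(T_1)\le0$. We search for a prefix $W'$ of $T_1$ such that
  $\kappa'=\kappa(p,W',1)$ has mass at most $1/8$, and we use
  $\mathbf 1_J+\kappa'$. This is a certificate. Indeed, if $f(S)>b$ and $S$
  avoids $J$, then $f(U)-f(S)<\eta$, so $p(S)\ge1$ and $\kappa'(S)\ge1$.

  To bound the probability of failure, fix a function and an ordered triple of
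  samples, as in Lemma~\ref{lem:gate}. The quantities $b$ and $T_2$ are
  independent of the second stage of sample $2$. By Lemma~\ref{lem:decay}, the
  case $\rho=0$ fails with probability at most $e^{-\ell'/8}$, and the search for
  $W$ fails with probability at most $(2m\Gamma+1)e^{-\ell'/8}$. The proxy $p$
  depends only on samples $2$ and $3$. By Lemma~\ref{lem:decay}(i), with
  $A=\emptyset$ and with target and margin both equal to $1$, the search for $W'$
  fails with probability at most $(\Gamma+1)e^{-\ell'/8}$. There are at most
  $n(4n)^3$ choices, so some $\ell'=O(\log(2mn\Gamma))$ makes the total at most
  $1/4$.

  Half of the samples survive. Let $Y$ be the cheapest surviving set $R$. For
  every function we have $f(Y)\ge b$, so its certificate is also one for
  $(f,f(Y))$. The weight of $Y$ is at most twice the average weight of the
  samples, and so it is at most $16\ell'\,w\cdot x$ with probability at least
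  $3/4$. Both kinds of failure can be detected, and we repeat until neither
  occurs.
\end{proof}

\paragraph{Gross substitutes:}
Gross substitutes functions \cite{KC82} form a subclass of the submodular
functions that includes weighted matroid rank functions and weighted matching
valuations. The class is closed under restriction to a subset. We use two facts
about the function $V(\pi)=\max_Z\,(g(Z)-\pi(Z))$ of a price vector $\pi\ge0$,
where $g$ is monotone and gross substitutes. First, $V$ is submodular with
respect to coordinatewise minimum and maximum \cite{AM02}. Second, $V$ can be
evaluated by a greedy algorithm with polynomially many value queries; see
\cite{PL17}. We allow each item to supply a set $S_i\subseteq\cU$, and we write
$\cov(S)=\bigcup_{i\in S}S_i$.

\begin{lemma}
  If $g$ is a monotone gross substitutes function on $\cU$, then
  $f(S)=g(\cov(S))$ has $3|\cU|$-proxies.
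\end{lemma}
\begin{proof}
  Let $C=\cov(U)$ and
  \[
    p(S)=2+\max_{Z\subseteq C}\Big(\frac{g(Z)-g(C)}{\eta}-3\,|Z\setminus\cov(S)|\Big).
  \]
  For $X\subseteq C$ let $\pi_X=3\eta\,\mathbf 1_{C\setminus X}$, and let $V$ be
  defined from the restriction of $g$ to $C$. By the first fact,
  $X\mapsto V(\pi_X)$ is submodular, and it is clearly monotone. Composition with
  $\cov$ preserves these two properties together. Since
  $p(S)=2+(V(\pi_{\cov(S)})-g(C))/\eta$, the function $p$ is monotone
  submodular. The second fact lets us evaluate it.

  Taking $Z=C$ gives $p(\emptyset)\ge-3|\cU|$. Taking $Z=\cov(S)$ gives
  $p(S)\ge1$ whenever $f(U)-f(S)\le\eta$. Finally, suppose that $p(S)>0$. A
  maximizer $Z$ must then lie in $\cov(S)$ and satisfy $g(Z)>g(C)-2\eta$. Hence
  $f(U)-f(S)<2\eta$.
\end{proof}

\paragraph{Log-determinants:}
These functions measure the information gained from Gaussian observations. They
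arise in experimental design and sensor placement \cite{KSG08}.

\begin{lemma}
  If $A_1,\dots,A_m$ are positive semidefinite $d\times d$ matrices, then
  $f(S)=\ln\det(I+\sum_{i\in S}A_i)$ has $4md$-proxies.
\end{lemma}
\begin{proof}
  Let $C=I+\sum_{i\in U}A_i$, and for $S\subseteq U$ let
  $M(S)=C^{-1/2}(I+\sum_{i\in S}A_i)C^{-1/2}$. The eigenvalues of $M(S)$ lie in
  $(0,1]$, and $f(U)-f(S)=-\ln\det M(S)$.

  First let $\eta\le1/(2m)$. Put $\tau_i=\mathrm{tr}(C^{-1}A_i)$, so that
  $\mathrm{tr}(I-M(S))=\tau(U\setminus S)$. We have $-\ln(1-z)\ge z$ on $[0,1)$
  and $-\ln(1-z)\le2z$ on $[0,1/2]$. Hence $f(U)-f(S)$ is always at least
  $\tau(U\setminus S)$, and it is at most $2\tau(U\setminus S)$ when
  $\tau(U\setminus S)\le1/2$. Let $H=\{i\in U:\tau_i>\eta\}$ and
  $p(S)=1-|H\setminus S|$, so that $p(\emptyset)\ge-m$. If $f(U)-f(S)\le\eta$,
  then $H\subseteq S$ and $p(S)=1$. If $p(S)>0$, then $H\subseteq S$, so
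  $\tau(U\setminus S)\le m\eta\le1/2$ and $f(U)-f(S)\le2m\eta$.

  Now let $\eta>1/(2m)$. Put $\eps=e^{-2\eta}/2$, so that
  $\ln(1/\eps)\le4m\eta$, and let
  \[
    p(S)=2+\frac1\eta\ln\det M'(S),\qquad M'(S)=(1-\eps)M(S)+\eps I .
  \]
  The matrix $M'(S)$ is a fixed positive definite matrix plus one positive
  semidefinite matrix for each $i\in S$. Hence $p$ is monotone submodular. From
  $M'(\emptyset)\succeq\eps I$ we get $p(\emptyset)\ge-4md$. From
  $M'(S)\succeq M(S)$ we get $p(S)\ge1$ whenever $f(U)-f(S)\le\eta$. Finally,
  suppose that $p(S)>0$. The eigenvalues of $M'(S)$ are at most $1$ and their
  product exceeds $2\eps$, so each of them exceeds $2\eps$. Each eigenvalue of
  $M(S)$ then exceeds $\eps$, and $f(U)-f(S)\le d\ln(1/\eps)\le4md\eta$.
\end{proof}

Theorems~\ref{thm:main} and \ref{thm:proxy} now give the following.

\begin{corollary}
  Consider an instance of \csc with $n$ leaves in all. Suppose that each leaf is
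  either a log-determinant function of dimension at most $d$, or a monotone gross
  substitutes function of the covered elements in a universe of size at most $d$.
  Then there is a randomized $O(\log(2mnd)+D\log(2rs))$-approximation.
\end{corollary}

\section{Hardness in terms of depth}
\label{sec:hard}
In this section we show that the depth and the logarithm in
Theorem~\ref{thm:main} must be multiplied. We use two known polynomial-time gap
reductions from 3SAT. For each fixed $q\ge3$, Vertex Cover in $q$-uniform
hypergraphs is hard with gap $q-3/2$ \cite{DGKR}. Also, for absolute constants
$c_0,c_1>0$, a formula of length $L$ can be mapped to an unweighted \setcover
instance of size at most $L^{c_1}$ with gap $c_0\ln L$ \cite{RS97,DS14}.

\begin{theorem}
  \label{thm:hard}
  There is an absolute constant $c>0$ such that, for every fixed $D\ge4$, it is
  NP-hard to approximate \csc within $cD\ln s$. This holds for a single
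  constraint whose leaves are the indicators of the items.
\end{theorem}
\begin{proof}
  Let $q=D-1$. Given a formula, let $G$ be the $q$-uniform hypergraph produced by
  the first reduction, and let $\mathcal E$ be its set of edges. Pad the formula to
  length $L\ge D|\mathcal E|$. Let $S_1,S_2,\ldots\subseteq\cU$ be the instance
  produced from the padded formula by the second reduction.

  We create an item $(z,i)$ for every vertex $z$ and every set $S_i$, with the
  weight of $z$. For a collection $S$ of items, let $n_{z,e}(S)$ be the number of
  $(z,i)\in S$ with $e\in S_i$. Call $z$ \emph{complete} if $n_{z,e}(S)\ge1$ for
  all $e\in\cU$. For each edge $\{z_1,\dots,z_q\}$ let $F_0=0$ and
  \[
    F_j=\frac1{|\cU|}\sum_{e\in\cU}\min\{1,\ F_{j-1}+n_{z_j,e}\},\qquad 1\le j\le q .
  \]
  Each minimum is one gate of depth $j$, and the averaging is absorbed into the
  coefficients of the next layer. The value $1-F_j$ equals $1-F_{j-1}$ times the
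  fraction of elements $e$ with $n_{z_j,e}=0$. Hence $F_q\le1$, with equality if
  and only if some $z_j$ is complete. The output gate adds $F_q$ over all edges,
  and its requirement is $|\mathcal E|$. The circuit has depth $D$ and
  $s\le D|\mathcal E||\cU|\le L^{c_1+1}$ gates.

  A collection is feasible exactly when its complete vertices form a vertex cover
  of $G$. The optimum is therefore the product of the two optima, and the two gaps
  multiply. The resulting gap is at least
  $(D-5/2)\,c_0\ln L\ge\frac{c_0}{3(c_1+1)}D\ln s$.
\end{proof}

\begin{remark}
  The same gates express any monotone formula that is an AND of ORs of ANDs, with
  depth one more than the largest fan-in of an OR. For every fixed $\eps>0$, it is
  NP-hard to approximate the minimum satisfying assignment of such a formula of
  size $s$ within $2^{\log^{1-\eps}s}$ \cite{DS04}. So no polylogarithmic ratio is
  possible at unbounded depth unless $P=NP$. In particular, a succinct description
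  of a submodular function is not by itself enough to remove the dependence on its
  values.
\end{remark}

\section{Concluding Remarks}
We have shown that each layer of sums and concave functions adds a logarithmic term
to the approximation ratio of a submodular covering problem, and that this loss is
necessary. We made no attempt to optimize constants. The elimination procedure
relies on independent samples, and we do not know a deterministic algorithm with
the same guarantee. The hard instances use gates of large fan-out. Is there a
polylogarithmic ratio for concave circuits that are trees of unbounded depth? It
would also be interesting to know which other real-valued functions have proxies.
Spectral functions $\mathrm{tr}\,\phi(\sum_{i\in S}A_i)$ that are submodular are
natural candidates.

\end{document}
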